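# THE NUMBER OF STEPS IN AN OPTIMAL OFFER TO AN ELECTRICITY MARKET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator in an electricity pool chooses a monotone offer curve to maximize the line integral of its profit function $R$ against a market distribution function $\psi$. The optimality conditions of Anderson and Xu [*SIAM J. Control Optim.*, 41 (2002), pp. 1212–1228] assume that this curve has finitely many horizontal, vertical, and strictly increasing sections. We ask how many sections there can be in the region where $0<\psi<1$. If $Z=R_q\psi_p-R_p\psi_q$ is a nonzero polynomial of degree at most $d$ there, we show that every global optimum and every strict local optimum has $O(d^3)$ sections. The order $d^3$ is attained by a global optimum, in a market where the optimum is not unique. For a globally subanalytic family of Lipschitz markets with $Z\neq0$ almost everywhere in the region, one bound serves for the whole family. Finiteness can fail for $C^\infty$ data, and nonstrict local optima admit no bound in terms of $d$.

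**Key words.** electricity markets, optimal offer, number of switchings, monotonicity constraints, o-minimality

**AMS subject classifications.** 49K30, 49N60, 90C46, 14P10

## 1. Introduction.

In a wholesale electricity pool, each generator states how much it will supply at each price, and the quantity may not fall as the price rises. Where this restriction binds, the offer curve has a step: either a block of power at a single price, or a range of prices that brings no extra power. The number of steps measures how complicated the offer is to describe and to compute.

Anderson and Philpott [1] wrote the expected profit as a line integral along the offer curve and derived first order optimality conditions. Anderson and Xu [2] proved that an optimum exists among all monotone curves, and they gave second order necessary conditions and sufficient conditions. Their conditions concern curves with finitely many sections, and their example is solved by choosing a pattern of sections and then fitting its corners. It is natural to ask whether the optimal curve has this finite form, and how long a pattern one must be prepared to try.

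The closest earlier result is due to Sussmann [13]. For real analytic single-input systems in the plane, he showed that time-optimal trajectories can be taken to consist of finitely many bang and singular arcs, with local bounds on their number. Piccoli [11] treats generic smooth systems. With fixed end points, maximizing $\int R\,d\psi$ is the same as minimizing the "time" $\int [K(dq+dp)-R\,d\psi]$ for a large constant $K$. So finiteness for a single analytic market is essentially Sussmann's theorem. As far as we know, this theory gives no bound in terms of the degree of the data and no bound uniform in parameters, and it does not cover data with kinks.

The same problem arises in mechanism design, where it is solved by the ironing methods of Myerson [10], Toikka [14], and Augias [3]. These require at least quasi-concavity of the objective in the quantity, which we do not assume.

Our starting point is a geometric reading of the second order condition in [2]. A horizontal step from quantity $a$ to quantity $b$ at price $p$ is a point $(a,p,b)$ of $\mathbb R^3$. The first order conditions place this point on a surface. Together with the second order condition, they make the normal to the surface nonnegative there. Unless the normal vanishes, one cannot move along the surface so as to increase all three coordinates. But successive steps of an offer do increase in all three coordinates, so they must lie on different parts of the surface, and these parts can be counted.

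Section 2 sets out the model, and section 3 derives necessary conditions without assuming any regularity of the curve. In section 4 we prove the $O(d^3)$ bound for global and strict local optima when $Z$ is a nonzero polynomial. In section 5 we prove the uniform bound for subanalytic families with $Z\ne0$ almost everywhere. Section 6 shows that the cubic order is sharp for global optima and examines the hypotheses.

## 2. Formulation and preliminaries.

Let $Q=[0,q_M]\times[0,p_M]$ be the set of quantity–price pairs. A *market* is a pair of Lipschitz functions $R$ and $\psi$ on $Q$, where $\psi$ takes values in $[0,1]$ and is nondecreasing in each variable. Here $R(q,p)$ is the profit from selling $q$ at price $p$, and $\psi(q,p)$ is the probability that such an offer is not fully dispatched. An *offer* is a continuous curve $\mathbf s$, nondecreasing in both coordinates, from the origin to the top edge of $Q$. Its expected profit [1] is
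$$v(\mathbf s)=\int_{\mathbf s}R\,d\psi .$$
Let $\Psi$ be the set of interior points of $Q$ at which $0<\psi<1$, and let
$$Z=R_q\psi_p-R_p\psi_q .$$
This is a bounded function, defined almost everywhere.

An offer $\mathbf s$ is *optimal* if it maximizes $v$. It is *locally optimal* if $v(\tilde{\mathbf s})\le v(\mathbf s)$ for all offers $\tilde{\mathbf s}$ close enough in the Hausdorff metric. It is *strictly* locally optimal if, in addition, this inequality is strict whenever $\tilde{\mathbf s}\cap\Psi\ne\mathbf s\cap\Psi$.

A *step* is a maximal horizontal or vertical segment of positive length in the arc $\mathbf s\cap\Psi$. If there are $k$ steps, the rest of this arc consists of at most $k+1$ sections that increase strictly in both coordinates. It is therefore enough to count steps.

Given finitely many horizontal steps, choose $(q_0,p_0)$ inside the first and $(q_1,p_1)$ inside the last. Since $\psi$ is monotone, the box $B=[q_0,q_1]\times[p_0,p_1]$ lies in $\Psi$. In $B$ the offer is described by a nondecreasing supply function $S:(p_0,p_1)\to(q_0,q_1)$, and the remaining steps are jumps of $S$. We write a jump as a triple $(a,p,b)$, where $a=S(p-)<b=S(p+)$. Define
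$$G(q,p)=\int_{q_0}^q Z(x,p)\,dx,\qquad W(a,p,b)=G(b,p)-G(a,p).$$

LEMMA 1. *Among offers that pass through $(q_0,p_0)$ and $(q_1,p_1)$ and differ from $\mathbf s$ only between these points, $v$ differs by a constant from*
$$J(S)=\int_{p_0}^{p_1}G(S(p),p)\,dp. \tag{1}$$

*Proof.* The quantity $J(S)$ is the integral of $Z$ over the part of $B$ to the left of the curve. For smooth data the assertion is Green's theorem, as in [1, 2]. For Lipschitz data, extend $R$ and $\psi$ to the plane and mollify. The mollified functions converge uniformly with bounded Lipschitz constants, so the line integrals converge. Their gradients converge boundedly almost everywhere, so the area integrals converge too. ∎

Thus we need a bound on the number of jumps of $S$ that does not depend on $B$. Vertical steps are then handled by interchanging $q$ and $p$ and changing the sign of $Z$.

A monotone change of $S$ on a price interval of length $h$ moves the curve by at most $h$ in the Hausdorff metric. For small $h$, such a change cannot improve a local optimum.

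We call an open interval $I\subset(p_0,p_1)$ a *band* if there are continuous functions
$$q_0<\xi_1<\dots<\xi_r<q_1\quad\text{on } I,\qquad r\ge0,$$
with two properties. First, each $\xi_i$ is strictly increasing or nonincreasing. Second, $Z$ is continuous and nowhere zero on each of the $r+1$ open *strips* into which the graphs $q=\xi_i(p)$ cut $(q_0,q_1)\times I$. We call the $\xi_i$ *branches*. By dominated convergence, $G$ is continuous on $[q_0,q_1]\times I$.

## 3. Necessary conditions at a step.

Part (i) of the next lemma is the first order condition of [1]. We include a proof because we cannot assume that the curve has finitely many sections.

LEMMA 2. *Let $\mathbf s$ be locally optimal, and let $p$ lie in a band.*

(i) *If $(a,p,b)$ is a jump, then $G(a,p)=G(b,p)\ge G(q,p)$ for $a\le q\le b$. In particular, $Z(\cdot,p)$ is negative immediately to the right of $a$ and positive immediately to the left of $b$.*

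(ii) *If $(S(p+),p)$ is on no branch, then $S$ is constant on some interval $(p,p+h)$. If $(S(p-),p)$ is on no branch, then $S$ is constant on some interval $(p-h,p)$.*

(iii) *Suppose that $S(p+)=\xi(p)$ for a branch $\xi$ with $Z>0$ in the strip on its left. Then, on some interval $(p,p+h)$, $S$ is continuous and $S(t)\le\max(\xi(p),\xi(t))$.*

*Proof.* For (i), replace $S$ by the constant $q\in[a,b]$ on $(p,p+h)$. This does not increase (1). Dividing by $h$ and letting $h\to0$ gives $G(q,p)\le G(b,p)$. The same replacement on $(p-h,p)$ gives $G(q,p)\le G(a,p)$. Taking $q=a$ and $q=b$ yields the equality.

For (ii), take a short subarc starting at $(S(p+),p)$. It spans a rectangle, possibly degenerate, on which $Z$ has one sign. By Lemma 1 the unique best path across this rectangle follows its sides, so the subarc does so too. It cannot start horizontally, because its initial point is the last point of $\mathbf s$ at price $p$. The second assertion is symmetric.

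For (iii), choose $h$ so that, for prices in $(p,p+h)$, the curve stays on $\xi$ or in the two adjacent strips. By (i), a jump must pass through a negative strip and later through a positive one. This is impossible here, so $S$ is continuous on $(p,p+h)$. By (ii), it is locally constant wherever $S\ne\xi$. Given $t$, let $t'$ be the last point of $[p,t]$ at which $S(t'+)=\xi(t')$. Then $S(t)=\xi(t')$, and the inequality follows because $\xi$ is monotone. ∎

First order conditions alone cannot limit the number of steps. For $Z=q-p$, they hold on every staircase whose steps are equal and bisected by the diagonal, however short the steps are.

One kind of jump is not limited by second order conditions either. We call a jump in a band $I$ *sliding* if it goes from $\xi_i$ to $\xi_j$, both branches are strictly increasing, and
$$G(\xi_i(t),t)=G(\xi_j(t),t)\quad\text{for all }t\in I. \tag{2}$$

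LEMMA 3. *A strictly locally optimal offer has no sliding jump. If an optimal offer has a sliding jump at $p\in I$ that ends on $\xi_j$, then $S=\xi_j$ on $(p,p')$, where $p'>p$ is either the upper end of $I$ or the price of another jump.*

*Proof.* Let a locally optimal offer have a sliding jump from $\xi_i$ to $\xi_j$ at $p$. Let $p'\ge p$ be the largest point of $\bar I$ such that $S=\xi_j$ on $(p,p')$. Suppose that
$$p'\in I\quad\text{and}\quad S(p'+)=\xi_j(p'), \tag{3}$$
as is certainly the case if $p'=p$.

By Lemma 2(i), $Z>0$ in the strip to the left of $\xi_j$. By Lemma 2(iii), for small $h$ the function $S$ is continuous on $(p',p'+h)$ and satisfies $\xi_{j-1}<S\le\xi_j$ there. By the choice of $p'$, it is not identically $\xi_j$ on this interval. Hence
$$G(S(t),t)\le G(\xi_j(t),t)=G(\xi_i(t),t),\qquad p<t<p'+h,$$
with strict inequality on a nonempty open set. Replacing $S$ by $\xi_i$ on $(p,p'+h)$ preserves monotonicity and increases $J$. So (3) fails for an optimal offer, which proves the second assertion.

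If $p'=p$, the replacement contradicts even local optimality. Thus $p'>p$ for every local optimum. But then replacing $S$ by $\xi_i$ on a short interval $(p,p+h)$ leaves $J$ unchanged, so the optimum is not strict. ∎

Consequently, the sliding jumps of an optimal offer fall into *runs*. A run is a maximal sequence of consecutive sliding jumps in one band, each starting on the branch where the previous one ended. It has at most $r$ jumps, since the branch index increases.

In each band, at most one run is followed by no further jump. Every other run is followed by a nonsliding jump in the same band, which starts on the last branch of the run. We call this its *terminal* jump. Different runs have different terminal jumps.

## 4. Polynomial markets.

In this section $Z$ agrees almost everywhere on $\Psi$ with a nonzero polynomial of degree at most $d$, where $d\ge1$. We identify $Z$ with this polynomial, so $G$ and $W$ are polynomials of degree at most $d+1$. The constants in all counting estimates are absolute.

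A *cell* of a finite list of polynomials is a connected component of a set on which each polynomial has a prescribed sign ($+$, $0$, or $-$). We use the following classical bound; see Basu, Pollack, and Roy [4]. *For fixed $k$ and $m$, a list of $m$ polynomials of degree at most $D$ on $\mathbb R^k$ has $O(D^k)$ cells.*

LEMMA 4. *After $O(d^2)$ prices are removed, $(p_0,p_1)$ is a union of bands, each with at most $d$ branches. The branches are analytic, they form the zero set of $Z$ over the bands, and together they lie on $O(d^2)$ monotone graphs. If $\mathbf s$ is locally optimal, every jump $z=(a,p,b)$ in a band satisfies*
$$W(z)=0,\qquad \nabla W(z)=\Big(-Z(a,p),\ \int_a^bZ_p(q,p)\,dq,\ Z(b,p)\Big)\ge0. \tag{4}$$

The inequality for the middle component is condition (2) of Anderson and Xu [2], and we prove it with their perturbation.

*Proof.* Let $P$ be the product of the distinct irreducible factors of $Z$ that involve $q$. The equations $P=P_q=0$ have finitely many solutions. Consider the cells of $P,\ P_q,\ P_p,\ q-q_0,\ q-q_1$ that lie in $\{P=0,\ q_0<q<q_1\}$. There are $O(d^2)$ of them. By the implicit function theorem, each is a point or an analytic graph $q=\xi(p)$ over an interval, with $\xi$ strictly monotone or constant.

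Remove the end points of the projections of these cells to the price axis. Remove also the at most $d$ prices at which $Z(\cdot,p)\equiv0$. The remaining intervals are bands as described.

Lemma 2(i) gives all of (4) except $W_p(z)\ge0$. If $(b,p)$ is on no branch, then $S(t)=b$ for $t$ slightly above $p$. Otherwise $Z(b,p)=0$, and Lemma 2(iii) gives $S(t)-b=O(t-p)$. In both cases
$$G(S(t),t)=G(b,t)+O((t-p)^2).$$
Replacing $S$ by $a$ on $(p,p+h)$, we obtain
$$0\le\int_p^{p+h}\big[G(S(t),t)-G(a,t)\big]dt=\tfrac12h^2W_p(z)+O(h^3).$$
The result follows on letting $h\to0$. ∎

The next lemma is the central estimate. Distinct jumps always satisfy its alternative (a). Alternative (b) will allow us to count runs as well.

LEMMA 5. *Let $\mathcal T$ be a finite set of triples $z=(a,p,b)$ with $q_0<a<b<q_1$ that satisfy (4) and $\nabla W(z)\ne0$. Suppose that any two of them can be labeled $(a,p,b)$ and $(a',p',b')$ so that one of the following holds:*

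(a) $p<p'$ *and* $b\le a'$;

(b) $p=p'$, *and* $Z(m,p)>0$ *for some* $m$ *with* $a<m<a'$.

*Then $|\mathcal T|=O(d^3)$.*

*Proof.* We first make all the inequalities strict. We then move each triple onto one of four algebraic curves, and show that the triples arrive in different cells.

*Step 1.* For each pair of type (b), fix $m$ and a closed interval $I'$ centered at $p$ on which $Z(m,\cdot)>0$. Then $W_a<0$ on the compact set
$$\{m\}\times I'\times[q_0,q_1]. \tag{5}$$
For $\kappa,\theta>0$, put
$$L(a,p,b)=(a-\kappa,\ p,\ b+\kappa)+\theta(a+p+b)(1,1,1),\qquad F=W\circ L .$$
For $z\in\mathcal T$, the polynomial $F$ vanishes at $L^{-1}z$, where its gradient is
$$\nabla W(z)+\theta\big(W_a(z)+W_p(z)+W_b(z)\big)(1,1,1).$$
All three components of this vector are positive. Moreover, $L^{-1}z\to(a+\kappa,p,b-\kappa)$ as $\theta\to0$.

Choose $\kappa$ small and then $\theta$ small. Then $F_a<0$ on each set (5), and the coordinates of the points $L^{-1}z$ satisfy
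$$\begin{aligned}&q_0<a<b<q_1&&\text{for each point},\\ &p<p',\quad b<a'&&\text{for each pair of type (a)},\\ &a<m<a',\quad p,p'\in\operatorname{int}I'&&\text{for each pair of type (b)}.\end{aligned} \tag{6}$$

Let $g_1=F_a$, $g_2=F_p$, $g_3=F_b$, and $g_4=b-a$. By Sard's theorem, there are arbitrarily small positive numbers $c_0,\dots,c_4$ such that $(c_0,c_k)$ is a regular value of $(F,g_k)$ for $k=1,\dots,4$. Define
$$A=\{F=c_0,\ g_k\ge c_k\ \text{for }k=1,\dots,4\},\qquad \Gamma_k=\{F=c_0,\ g_k=c_k\}.$$
Each $\Gamma_k$ is empty or a smooth curve with nonvanishing tangent $T_k=\nabla F\times\nabla g_k$. If the $c_k$ are small enough, we can move each $L^{-1}z$ slightly to a point $\hat z\in A$ while preserving (6).

*Step 2.* Starting from $\hat z$, follow the vector field $(F_b,0,-F_a)$. This preserves $F$ and $p$. As long as the path remains in $A$, the coordinate $a$ increases at rate at least $c_3$, and $b$ decreases at rate at least $c_1$. Since $b-a\ge c_4$ on $A$, the path reaches a point $z^\circ\in A\cap\Gamma_k$, for some $k$, in finite time and without leaving $A$. The interval $[a,b]$ only shrinks along the way.

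*Step 3.* Consider the 17 polynomials consisting of $F-c_0$, the four $g_k-c_k$, and the components of the four $T_k$. They have degree at most $2d+2$, so they have $O(d^3)$ cells. We claim that no two triples of $\mathcal T$ are sent to the same cell.

Suppose that two are. Their cell is a connected subset of some $A\cap\Gamma_k$, so the two image points coincide or are joined by an arc of $\Gamma_k$ within the cell. The components of $T_k$ have fixed signs on this arc. Hence each coordinate is strictly monotone or constant along it.

For a pair of type (a), it follows from (6) and Step 2 that one image point exceeds the other in all three coordinates. So all the components of $T_k$, or all those of $-T_k$, are positive. This contradicts $T_k\cdot\nabla F=0$, because $\nabla F$ has positive components on $A$.

For a pair of type (b), join the arc to the two paths from Step 2. The result is a path in $A$ from $\{a<m\}$ to $\{a>m\}$ along which $p\in I'$ and $b\in[q_0,q_1]$. It must meet the set (5), where $F_a<0$. This contradicts $F_a\ge c_1$ on $A$. ∎

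THEOREM 6. *There is an absolute constant $C$ with the following property. If $Z$ agrees almost everywhere on $\Psi$ with a nonzero polynomial of degree at most $d$, where $d\ge1$, then every optimal offer and every strictly locally optimal offer has at most $Cd^3$ steps.*

*Proof.* We count the jumps of $S$. There are $O(d^2)$ at the prices removed in Lemma 4. We divide the nonsliding jumps $z=(a,p,b)$ in the bands into three types.

A jump is of *type 1* if $\nabla W(z)\ne0$. Otherwise both of its ends are zeros of $Z$, say $a=\xi_j(p)$ and $b=\xi_k(p)$, and the analytic function
$$f(t)=G(\xi_k(t),t)-G(\xi_j(t),t)$$
vanishes at $p$. The jump is of *type 2* if $f\not\equiv0$. In this case $z$ is an isolated point of
$$V=\{W=W_a=W_b=0\},$$
since near $z$ this set consists of the points $(\xi_j(t),t,\xi_k(t))$ with $f(t)=0$. The jump is of *type 3* if $f\equiv0$. In this case one of the two branches is nonincreasing, because the jump is not sliding.

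The left ends of different jumps are strictly ordered in both coordinates, and so are the right ends. A nonincreasing graph therefore contains at most one of each. By Lemma 4, there are $O(d^2)$ jumps of type 3. It follows that $O(d^2)$ runs have either no terminal jump or one of type 3. These runs contain $O(d^3)$ jumps in total.

We assign a triple to each of the remaining jumps. A jump of type 1 or 2 keeps its own triple. Now consider a sliding jump that starts on $\xi_i$ and whose run has terminal jump $z^*=(\xi_j(p^*),p^*,b^*)$. We assign to it
$$z=(\xi_i(p^*),\ p^*,\ b^*).$$
This is the step obtained by sliding the jump upward until it merges with the terminal jump.

Applying (2) along the run gives $G(\xi_i(t),t)\equiv G(\xi_j(t),t)$. Since $G_q=Z$ vanishes on the branches, differentiation gives $G_p(\xi_i(t),t)\equiv G_p(\xi_j(t),t)$. Therefore
$$W(z)=0,\qquad\nabla W(z)=\nabla W(z^*).$$
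If $z^*$ is of type 2, then $z$ has the same function $f$, so it too is an isolated point of $V$.

Group each jump of type 1 or 2 with the run, if any, that it terminates. Triples from different groups satisfy alternative (a) of Lemma 5, because groups consist of consecutive jumps and the assignment can only increase a left end.

Two triples from the same group have the same price $p$ and distinct left ends $a<a'$, with $G(a,p)=G(a',p)$. As $Z(\cdot,p)\not\equiv0$, it is positive somewhere between $a$ and $a'$. So alternative (b) holds. In particular, all the assigned triples are distinct.

By Lemma 5, the groups of type 1 contain $O(d^3)$ jumps. Each isolated point of $V$ is a cell of $W,W_a,W_b$, so the groups of type 2 also contain $O(d^3)$ jumps. This bounds the number of horizontal steps, and the vertical steps are bounded by symmetry. ∎

The proof uses $Z$ only inside $B$, so it also applies to splines. Suppose that $Z$ is a nonzero polynomial of degree at most $d$ on the part of $\Psi$ in each rectangle of a $k\times k$ grid. An offer meets at most $2k-1$ open rectangles and has at most one step along each grid line. The bound is then $O(kd^3)$.

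## 5. Subanalytic markets.

We now allow nonpolynomial data, with kinks along curves. A function is *globally subanalytic* if it is definable in the real field with restricted analytic functions. The class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is closed under arithmetic operations, composition, differentiation, maxima, and minima.

We use three known facts.

- If $f(x,y)$ is globally subanalytic and integrable in $y$ for each $x$, then $\int f(x,y)\,dy$ is definable in the structure $\mathbb R_{\mathrm{an,exp}}$ [5, 6].
- This structure is o-minimal [8].
- In an o-minimal structure, finitely many definable sets and functions admit a finite cylindrical decomposition into $C^1$ cells, compatible with the sets, such that the functions are $C^1$ on the cells [7, 9].

In this section "cell" has this last meaning. Taking parameters as the first coordinates gives decompositions of all the fibers with a bounded number of cells.

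THEOREM 7. *Let $(R_\lambda,\psi_\lambda)$, $\lambda\in\Lambda\subset\mathbb R^k$, be markets such that $R$ and $\psi$ are globally subanalytic functions of $(\lambda,q,p)$. There is a number $N$ with the following property. For every $\lambda$ such that $Z_\lambda\ne0$ almost everywhere on $\Psi_\lambda$, every optimal offer and every strictly locally optimal offer has at most $N$ steps.*

The parameters may describe costs, contract positions, and the distribution of demand. Since $Z$ may be discontinuous, we replace (4) by an envelope argument, in the spirit of Sussmann [12].

*Proof.* We treat the corners of $B$ as additional parameters, and "bounded" will mean bounded independently of all the parameters. Set $Z=0$ where the derivatives do not exist. Then $Z$ is globally subanalytic, so $G$ and $W$ are definable in $\mathbb R_{\mathrm{an,exp}}$.

*Step 1.* Decompose $B$, with $p$ as the first coordinate, so that $Z$ is continuous and of constant sign on each cell. By hypothesis, $Z\ne0$ on the open cells. Subdivide the price axis further so that the boundary graphs are strictly monotone or constant, and so that each function $G(\xi_j(t),t)-G(\xi_i(t),t)$ has constant sign, possibly zero.

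After removing a bounded number of prices, we have bands with a bounded number of branches. By Lemma 2(i), a jump with both ends on strictly increasing branches is now sliding. As before, a bounded number of jumps have an end on a nonincreasing branch. Every other nonsliding jump has an end on no branch, and we call it a *corner jump*. By Lemma 3 and the description of runs, it suffices to bound the number of corner jumps.

*Step 2.* Let $A$ be the set of triples with $p$ in a band, $q_0<a<b<q_1$, and $W(a,p,b)=0$. We claim that no corner jump $(a,p,b)$ lies on an arc
$$t\mapsto(\alpha(t),t,\beta(t))\in A,\qquad |t-p|<h, \tag{7}$$
with $\alpha$ and $\beta$ continuous and strictly increasing.

Suppose that it does and that $(b,p)$ is on no branch. By Lemma 2, $Z>0$ near $(b,p)$, and $S=b$ just above $p$. For such prices $t$,
$$G(\alpha(t),t)=G(\beta(t),t)>G(b,t).$$
So replacing $S$ by $\alpha$ just above $p$ is a monotone change that increases $J$.

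If instead $(a,p)$ is on no branch, then $Z<0$ near it, and $S=a$ just below $p$. There $G(\beta(t),t)=G(\alpha(t),t)>G(a,t)$, so replacing $S$ by $\beta$ increases $J$. Both cases contradict local optimality.

*Step 3.* For given $(a,p)$, only finitely many $b$ satisfy $(a,p,b)\in A$, because $G(\cdot,p)$ is piecewise strictly monotone. Decompose $A$ into a bounded number of cells, with the coordinates in the order $p,a,b$. A cell on which $p$ is constant contains at most one jump. Every other cell is an arc $(\alpha(t),t,\beta(t))$ over an open interval, or a graph $b=\beta(a,p)$ over an open set
$$U=\{(a,p):p\in I',\ f(p)<a<g(p)\}.$$
By refining the base decomposition, we may assume that the first derivatives of all these functions have constant signs.

Suppose that a cell contains two corner jumps. One of them, $(a',p',b')$, exceeds the other, $(a,p,b)$, in every coordinate.

*Case A.* The cell is an arc. Then $\alpha$ and $\beta$ are strictly increasing, contrary to Step 2.

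*Case B.* The cell is a graph with $\beta_a>0$ or $\beta_p>0$. Then $\beta$ has a positive derivative at $(a,p)$ in some direction with two positive components. This gives an arc (7), again contrary to Step 2.

*Case C.* The cell is a graph with $\beta_a\le0$ and $\beta_p\le0$. Let $\ell$ be the affine function with $\ell(p)=a$ and $\ell(p')=a'$. For small $\epsilon>0$, the graph of
$$\gamma=\min\big(g-\epsilon,\ \max(\ell,f+\epsilon)\big)\quad\text{on }[p,p']$$
joins $(a,p)$ to $(a',p')$ in $U$. If $f$ or $g$ is nonincreasing, the corresponding term is never active, so $\gamma$ is nondecreasing. Thus $\beta$ is nonincreasing along this path, and $b'\le b$, a contradiction.

Hence each cell contains at most one corner jump. Vertical steps are treated symmetrically. ∎

COROLLARY 8. *For a market covered by Theorem 6 or Theorem 7, every locally optimal offer has finitely many steps.*

*Proof.* Suppose that $\mathbf s$ is optimal among offers within distance $\delta$. Every subarc of diameter less than $\delta$ is then optimal between its end points. The preceding proofs use only changes inside $B$, so they bound the number of steps on each such subarc. Finitely many such subarcs cover $\mathbf s$. ∎

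For these markets, the division into finitely many sections assumed in [2] is therefore automatic in $\Psi$.

## 6. Examples.

We first show that the order in Theorem 6 cannot be improved, even for a generator with no costs and no contracts.

THEOREM 9. *For every $n\ge1$ there is a market with $R=qp$, polynomial $\psi$, and $\deg Z=12n+3$ in which some optimal offer has at least $n^3$ horizontal steps. Every optimal offer in this market has at least $n^2$ horizontal steps.*

We place $2n^2$ small profitable regions alternately on the two sides of a narrow corridor. The corridor contains $n+1$ parallel lines of equal value, and the offer can pause on each of them whenever it crosses from left to right.

*Proof.* *Step 1.* Put $p_M=2n^2-1$ and $q_M=p_M+2$. The set
$$\mathcal C=\{-2,-4,\dots,-2n\}\cup\{1,3,\dots,2n-1\}$$
is a complete system of residues modulo $2n$. Define
$$H(u,p)=\prod_{c\in\mathcal C}(u-c)^2+\prod_{j=0}^n(p-u-2nj)^2 .$$
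The zeros of $H$ with $0\le p\le p_M$ are the points $(c_k,k)$, $k=0,\dots,p_M$, where $c_k\in\mathcal C$ is congruent to $k$. Thus $c_k\le-2$ for even $k$, and $c_k\ge1$ for odd $k$.

Since $H\to\infty$ as $|u|\to\infty$, there is an $\eta>0$ such that, in this price range, $H<\eta$ only at distance less than $1/4$ from these zeros. Let
$$\Phi(u,p)=p^{6n+2}\big(\eta-H(u,p)\big)\prod_{i=0}^n(u+i/n)^2 .$$

The function $\mu(p)=\max_u\Phi(u,p)$ is nonnegative on $[0,p_M]$. It vanishes outside the intervals $I_k=\{p\in[0,p_M]:|p-k|<1/4\}$, and its integral $\mu_k$ over $I_k$ is positive. By approximating pointwise maximizers, we obtain a smooth function $u_*$ with
$$\int_0^{p_M}\Phi(u_*(p),p)\,dp>\sum_k\mu_k-\min_k\mu_k. \tag{8}$$

As a polynomial in $u$, $\Phi/p^{6n+2}$ has even degree $6n+2$ and a negative constant leading coefficient. We can therefore choose $\epsilon>0$ so that, for all $p\in[0,p_M]$,
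$$\epsilon|u_*(p)|<1,\qquad\epsilon|u_*'(p)|<1,\qquad \Phi_u(u,p)\ge0\ \text{ for }u\le-1/\epsilon. \tag{9}$$

*Step 2.* We construct a market whose $Z$ is a positive multiple of
$$Z_0(q,p)=\frac{\partial}{\partial q}\,\Phi\Big(\frac{q-1-p}{\epsilon},\,p\Big)=\sum_{i,j}z_{ij}q^ip^j .$$
This polynomial has degree $12n+3$, and its monomials satisfy $i<6n+2\le j$. Put
$$\chi=\sum_{i,j}\frac{z_{ij}}{j-i}\,q^ip^j,\qquad\psi=\delta(\chi+Kqp).$$
With $R=qp$, we have $Z=p\psi_p-q\psi_q=\delta Z_0$.

The polynomial $\chi_q$ is divisible by $p$. Also, $\chi_p(0,p)=Z_0(0,p)/p\ge0$ by (9). Hence there is a $K_0$ with $\chi_q\ge-K_0p$ and $\chi_p\ge-K_0q$ on $Q$. Take $K>K_0$, and choose $\delta>0$ so that $\psi(q_M,p_M)=1$. Then $\psi(0,0)=0$, and both partial derivatives of $\psi$ are positive in the interior of $Q$. So we have a market, and $\Psi$ is the whole interior of $Q$.

*Step 3.* Since $R\ge0$, extending an offer along the top edge to $(q_M,p_M)$ does not reduce $v$. For offers ending there, Lemma 1 shows that maximizing $v$ means maximizing
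$$\int_0^{p_M}\Phi(u(p),p)\,dp,\qquad u(p)=\frac{S(p)-1-p}{\epsilon},$$
over nondecreasing $S$ with values in $[0,q_M]$. A maximizer exists by Helly's selection theorem. Fix any maximizer.

By (9), $u_*$ is feasible. By (8), each set
$$E_k=\{p\in I_k:\Phi(u(p),p)>0\}$$
must therefore have positive measure. On $E_k$ we have $|u-c_k|<1/4$. For even $k$, let $\alpha=\sup E_k$ and $\beta=\inf E_{k+1}$. Then
$$\alpha<\beta,\qquad u(\alpha-)<-1,\qquad u(\beta+)>0,\qquad\Phi(u(p),p)\le0\ \text{ on }(\alpha,\beta).$$

On $(\alpha,\beta)$, replace $u$ by an increasing step function taking each of the values $-1,-1+1/n,\dots,0$ on an interval. The supply function remains nondecreasing, and the integrand becomes zero on $(\alpha,\beta)$. So the new offer is optimal, and it has $n$ jumps in this interval. Doing this for all $n^2$ even values of $k$ gives $n^3$ jumps.

The same comparison shows that the original maximizer has $\Phi(u(p),p)=0$ almost everywhere on $(\alpha,\beta)$. If it had no jump in $[\alpha,\beta]$, then $u$ would lie in $(-1,-1+1/n)$ on an open subinterval, where the integrand is negative. So every optimal offer has at least $n^2$ jumps. ∎

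We finish with two examples concerning the hypotheses. Any smooth function $Z_0$ on the plane arises from a market, up to a positive factor. To see this, take $R=q+p$, solve $\chi_p-\chi_q=Z_0$, and let $\psi=\frac12+\delta(\chi+K(q+p))$, with $K$ large and $\delta$ small. As above, it suffices to consider offers ending at $(q_M,p_M)$. We take $Q=[0,1]^2$.

*Smoothness does not imply finiteness.* Let $S_0$ be a nondecreasing $C^\infty$ function with values in $(0,1)$ and infinitely many maximal intervals of constancy in $(0,1)$. For $Z_0=-2(q-S_0(p))$, the objective is $-\int(S-S_0)^2dp$, up to a constant and a positive factor. Every optimal offer follows $S_0$ and has infinitely many vertical steps.

*Nonstrict local optima obey no bound in terms of the degree.* Let $\phi(u)=u^2(u-\epsilon)^2$ and $Z_0=-\phi'(q-p)$, which is cubic. Describe an offer by $u=q-p$ as a function of $t=q+p$. The problem is then to minimize $\int_0^2\phi(u)\,dt$, subject to $|u'|\le1$ and $u(0)=u(2)=0$.

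Let $u_0$ rest alternately at $0$ and $\epsilon$, beginning and ending at $0$, on intervals of length at least $\epsilon$. Between rests let it move with slope $\pm1$. The number of steps can be made arbitrarily large by reducing $\epsilon$.

To see that $u_0$ is locally optimal, let $u$ be feasible with $|u-u_0|\le\rho$. In the $i$th rest interval choose $t_i$ minimizing $|u-u_0|$, and call the minimum $\rho_i$. Take the first and last $t_i$ to be $0$ and $2$. On $(t_i,t_{i+1})$, let $\sigma=\pm1$ be the direction in which $u_0$ moves. Then
$$\int_0^2\phi(u)\,dt=\int_0^2\phi(u)\sigma u'\,dt+\int_0^2\phi(u)(1-\sigma u')\,dt .$$
The first term on the right depends only on the values $u(t_i)$, and it equals $\int_0^2\phi(u_0)\,dt+O(\sum\rho_i^3)$. The second integrand is nonnegative. For small $\rho$, its integral over the $i$th rest interval is at least $\frac14\epsilon^2\rho_i^2(\epsilon-4\rho)$. This dominates the cubic error, so $u_0$ is locally optimal.

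Theorems 6 and 9 show that the largest number of steps in an optimal offer, over markets whose $Z$ is a nonzero polynomial of degree at most $d$, has order exactly $d^3$. The lower bound uses ties between offers. We do not know whether the order remains cubic when the optimal offer is required to be unique.
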